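# Bayesian Penalty Mixing: When the Posterior Mode Matches the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixing product priors over a shared hyperparameter turns a family of separable penalties into one non-separable penalty. Ročková and George proposed this device as a substitute for oracle tuning in the estimation of $n$ normal means. We ask when the resulting posterior mode actually has the risk of the oracle. For regular families with finitely many hyperparameters, near a bounded signal distribution with a nondegenerate oracle, we give a necessary and sufficient condition in the form of a differential equation. The ridge family satisfies it. Regular thresholding families never do: under every hyperprior, their modes have excess risk of order $n$ along some sequence of signals with a positive fraction of nonzero entries. We then show that mixing over a nonparametric family succeeds. We construct a proper exchangeable prior whose global mode, at every mean vector, has the root risk of the best separable rule, up to a polylogarithmic term and a constant cost in risk for each mean exceeding $\log n$ in magnitude. The same mode attains the exact asymptotic minimax risk $2p_n\log(n/p_n)$ at every unknown sparsity level $1\le p_n=o(n)$, with no condition on signal strength.

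## 1 Introduction

### 1.1 Fully Bayes versus Oracle Tuning

Suppose that we observe

$$y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n,\tag{1}$$

and estimate $\beta_0$ under squared error loss by a global maximizer

$$\widehat\beta\in\arg\max_{\beta\in\mathbb R^n}\Big\{-\tfrac12\|y-\beta\|^2+Pen(\beta)\Big\}.\tag{2}$$

A separable penalty $\sum_i pen_\eta(\beta_i)$ requires a choice of $\eta$, and the best choice depends on $\beta_0$. Bayesian penalty mixing (Ročková and George, 2016) avoids the choice by using

$$Pen(\beta)=\log\int\exp\Big\{\sum_{i=1}^n pen_\eta(\beta_i)\Big\}\,dW(\eta),\tag{3}$$

where $W$ is a finite nonzero measure that may depend on $n$. When $Z_\eta=\int e^{pen_\eta}$ is finite, (3) is the log density, up to a constant, of a hierarchical prior. Its coordinates are independent with density $e^{pen_\eta}/Z_\eta$ given $\eta$, and its hyperprior is proportional to $Z_\eta^n\,dW(\eta)$. The estimator (2) is then a posterior mode.

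Ročková and George argued that mixing fails to tune the LASSO but imitates an oracle for the Spike-and-Slab LASSO. Their positive result gives the order of the selection threshold when the signals are sparse and strong. It suggests two larger questions. Which families can be mixed so that the mode has the *risk* of their best member? And how much adaptivity can any penalty of the form (3) deliver?

The natural benchmark for the second question is

$$R^\star(\beta_0)=\inf_t\sum_{i=1}^n\mathsf E\,[t(y_i)-\beta_{0i}]^2,\tag{4}$$

where $t$ ranges over all measurable functions (Robbins, 1951). This oracle is at least as good as one that knows $\beta_0$ and chooses both the shape and the tuning of a separable penalty. Let $G_n$ be the empirical distribution of the $\beta_{0i}$, let $\phi$ be the standard normal density, and put $f=\phi*G_n$. The sum in (4) is $n$ times a Bayes risk under $G_n$. It is therefore minimized by $t^\star(y)=y+f'(y)/f(y)$, and

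$$\sum_{i=1}^n\mathsf E\,[t(y_i)-\beta_{0i}]^2=R^\star(\beta_0)+n\int(t-t^\star)^2f.\tag{5}$$

Adaptivity results for modes have mostly concerned worst-case risk. Rates for the Spike-and-Slab LASSO are given by Ročková (2018) and Ročková and George (2018), and reviewed by Bai et al. (2021). The exact sparse minimax constant is attained by a complexity penalty (Wu and Zhou, 2013) and by SLOPE (Su and Candès, 2016). Celentano (2021) describes the adaptation that convex symmetric penalties can carry out.

The benchmark (4) has been attained by posterior *means*. Jiang and Zhang (2009) do so by nonparametric maximum likelihood under moment conditions, and Ignatiadis and Kankanala (2026) do so with a Dirichlet process prior for bounded means. We know of no such result for the mode of a prior of the form (3).

### 1.2 Calibrated Penalty Mixing

Attach to each scalar penalty its *envelope* and its *gap*,

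$$M_\eta(y)=\max_b\{-\tfrac12(y-b)^2+pen_\eta(b)\},\qquad \gamma_\eta(y,b)=M_\eta(y)+\tfrac12(y-b)^2-pen_\eta(b)\ge0.\tag{6}$$

The function $\psi_\eta(y)=M_\eta(y)+y^2/2$ is convex. For almost every $y$ the maximizer in (6) is $t_\eta(y)=\psi_\eta'(y)=y+M_\eta'(y)$. The exponential of the objective in (2) equals

$$\int\exp\Big\{\sum_iM_\eta(y_i)-\sum_i\gamma_\eta(y_i,\beta_i)\Big\}\,dW(\eta).\tag{7}$$

Thus the mode treats $e^{M_\eta}$ as if it were a marginal density of the data. A hierarchical model, however, normalizes $e^{pen_\eta}$ and leaves $e^{M_\eta}$ unnormalized. We call the mixing *calibrated* when $W$ supplies the missing normalization. This point of view leads to three results.

- Consider a finite-dimensional family that is piecewise smooth and identifiable, and that either thresholds or has exponential tails. Near a bounded signal distribution with a nondegenerate oracle, we characterize when some hyperprior attains the oracle risk. Thresholding families always fail (Theorem 1 and Corollary 1).
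- A calibrated nonparametric mixture has a mode that satisfies, for large $n$ and every $\beta_0\in\mathbb R^n$,
$$\big(\mathsf E\|\widehat\beta-\beta_0\|^2\big)^{1/2}\le\big(R^\star(\beta_0)+C\,\#\{i:|\beta_{0i}|>\log n\}\big)^{1/2}+C(\log n)^{11/2}.$$
No estimator can avoid the counting term (Theorem 2 and Remark 2).
- The same mode is asymptotically minimax, with the exact constant, over $p_n$-sparse vectors for every $1\le p_n=o(n)$ (Theorem 3).

The construction builds on the observation of Gribonval (2011) that a posterior mean solves a penalized least squares problem. Kim et al. (2024) use a related representation to write empirical Bayes regression as a joint optimization over coefficients and priors. Here the hyperparameter is integrated out instead. Section 4 adapts the likelihood analysis of Jiang and Zhang (2009). Our power of $\log n$ is larger than theirs, but we need neither a moment condition nor a lower bound on the sparsity level.

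Section 2 treats finite-dimensional families. Section 3 constructs the nonparametric penalty, Section 4 collects the bounds needed to analyze it, and Section 5 derives its risk. Section 6 is a discussion.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\widehat\beta$ is any measurable choice of global mode, and scalar rules act on vectors coordinatewise. We write $f_G=\phi*G$, and $\delta_a$ for the point mass at $a$. The constant $C$ may change from line to line.

## 2 Mixing over Finitely Many Hyperparameters

Let $\eta$ range over a compact set $K\subset\mathbb R^d$. In this section $pen_\eta(b)$ is continuous, even in $b$, nonincreasing in $|b|$ and zero at $b=0$, and

$$|pen_\eta(b)-pen_{\tilde\eta}(b)|\le C\|\eta-\tilde\eta\|(1+b^2).\tag{8}$$

It follows that $|t_\eta(y)|\le|y|$ and $|\widehat\beta_i|\le|y_i|$.

Fix $B>0$. We say that a sequence $\beta_0\in[-B,B]^n$ has *limit* $G$ if $G_n\to G$ weakly. With $\varepsilon$ standard normal, put

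$$r(\eta,\mu)=\mathsf E[t_\eta(\mu+\varepsilon)-\mu]^2,\qquad R(\eta,G)=\int r(\eta,\mu)\,dG(\mu),\qquad m(\eta,G)=\int M_\eta f_G .$$

Both $R$ and $m$ are continuous in $\eta$ and linear in $G$. The oracle minimizes $R$. The first lemma shows that the mode maximizes $m$ plus a term that does not involve $G$.

Partition $K$ into $O(n^d)$ cells of diameter at most $1/n$, and let $K_n$ contain one point from each. For $\eta\in K_n$, put $c_n(\eta)=n^{-1}\log W_n(\text{cell of }\eta)$.

**Lemma 1.** *Let $W_n$ be arbitrary and let $\beta_0$ have limit $G$. There are random $\widehat\eta\in K_n$ such that*

$$c_n(\widehat\eta)+m(\widehat\eta,G)\ge\max_{\eta\in K_n}\{c_n(\eta)+m(\eta,G)\}-o_P(1),\tag{9}$$

$$n^{-1}\mathsf E\|\widehat\beta-\beta_0\|^2=\mathsf E\,R(\widehat\eta,G)+o(1).\tag{10}$$

*Proof.* By (8), uniformly on the box $|\beta_i|\le|y_i|$,

$$n^{-1}Pen(\beta)=\max_{\eta\in K_n}\Big\{c_n(\eta)+n^{-1}\sum_ipen_\eta(\beta_i)\Big\}+o_P(1).$$

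Let $\widehat\eta$ attain this maximum at $\beta=\widehat\beta$. Compare the objective at $\widehat\beta$ with its values at the vectors $t_\eta(y)$. Since $n^{-1}\sum_iM_\eta(y_i)\to m(\eta,G)$ uniformly in probability, this gives (9) and also

$$n^{-1}\sum_i\gamma_{\widehat\eta}(y_i,\widehat\beta_i)=o_P(1).$$

For $0<s<1$, let $D^\pm_\eta(y)=\pm[\psi_\eta(y\pm s)-\psi_\eta(y)]/s$. These functions are continuous in $(\eta,y)$ and bounded by $|y|+1$ in absolute value. From (6) we have $\psi_\eta(y\pm s)\ge\psi_\eta(y)\pm sb-\gamma_\eta(y,b)$, and hence

$$|b-D_\eta^+(y)|\le D^+_\eta(y)-D^-_\eta(y)+\gamma_\eta(y,b)/s .$$

Moreover, uniformly in $\eta$,

$$\int(D_\eta^+-D_\eta^-)f_G=s^{-1}\int\psi_\eta(y)[f_G(y+s)-2f_G(y)+f_G(y-s)]\,dy\le Cs .$$

The uniform law of large numbers now gives $n^{-1}\sum_i|\widehat\beta_i-D^+_{\widehat\eta}(y_i)|\le Cs+o_P(1)$. Each difference is at most $2|y_i|+1$. By the Cauchy–Schwarz inequality, the average losses of $\widehat\beta$ and $D^+_{\widehat\eta}(y)$ therefore differ by at most $C\sqrt s+o_P(1)$.

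In the same way, the risks of $t_\eta$ and $D_\eta^+$ under $G$ differ by at most $C\sqrt s$. Apply the uniform law to the loss of $D_\eta^+$ and let $s\to0$. This yields $n^{-1}\|\widehat\beta-\beta_0\|^2=R(\widehat\eta,G)+o_P(1)$, and uniform integrability gives (10). ∎

Define the *score* $u_\eta(y)=\nabla_\eta M_\eta(y)\in\mathbb R^d$. Call the family *regular* on an open set $V\subset\mathbb R^d$, $V\subset K$, if the following hold for $\eta\in V$.

- **(R1)** There are finitely many knots $a_1(\eta)<\dots<a_J(\eta)$, each $C^2$ in $\eta$. On each closed region that they delimit, $M_\eta(y)$ is the restriction of a $C^3$ function of $(\eta,y)$. Its derivatives there are bounded by a polynomial in $|y|$.
- **(R2)** No function $x^\top u_\eta$ with $x\ne0$ is constant.
- **(R3)** Either the family has *exponential tails*, meaning $pen_\eta(b)\le C-c|b|$ for some $c>0$, or it *thresholds*, meaning that all the $t_\eta$ vanish on a common interval around the origin.

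Condition (R1) allows the rules $t_\eta$ to have kinks and jumps. The operator that governs the problem is

$$\mathcal D_\eta u=u''+M_\eta'u'=e^{-M_\eta}(e^{M_\eta}u')',$$

where primes denote derivatives in $y$.

**Lemma 2.** *Let the family be regular on $V$ and fix $\eta\in V$. Put $v(\mu)=\nabla_\eta r(\eta,\mu)$ and $\bar u=\phi*u_\eta$.*

*(a) Let $A$ be a matrix and $c$ a vector. Then $v=2(A\bar u+c)$ on $[-B,B]$ if and only if $u_\eta$ is $C^1$ and $\mathcal D_\eta u_\eta=Au_\eta+c$ off the knots.*

*(b) For $x\neq0$, neither $x^\top\bar u$ nor $x^\top v$ is constant on $[-B,B]$.*

*Proof.* Integration by parts gives

$$r(\eta,\mu)=1+\int\big[M_\eta'(y)^2\phi(y-\mu)+2M_\eta(y)\phi''(y-\mu)\big]\,dy.\tag{11}$$

Drop the subscript $\eta$, and write $[g]_j$ for the jump of $g$ at $a_j$. Differentiating $[M]_j=0$ in $\eta$ gives $[u]_j=-[M']_j\nabla a_j$. Differentiating (11) then gives $v=\phi*F$, where $F$ is the tempered distribution

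$$F=2\mathcal Du+\sum_j\Big\{2[u]_j\,\delta'_{a_j}+\big(2[u']_j+[u]_j\,(M'(a_j+)+M'(a_j-))\big)\delta_{a_j}\Big\}$$

and $\mathcal Du$ is computed pointwise off the knots. Hence $F$ is a function exactly when $u$ is $C^1$. Convolution with $\phi$ is injective on tempered distributions and produces real analytic functions. This proves (a). Together with (R2), it also proves the claim about $\bar u$.

Suppose that $x^\top v$ equals a constant $2\kappa$ on $[-B,B]$. The same argument shows that $g=x^\top u$ is $C^1$ and $(e^Mg')'=\kappa e^M$. With exponential tails, integration over $\mathbb R$ gives $\kappa=0$. The constant $e^Mg'$ then vanishes at infinity. With thresholding, $M=-y^2/2$ and $g=0$ near the origin, so again $\kappa=0$ and $e^Mg'=0$. In both cases $g$ is constant, and (R2) gives $x=0$. ∎

We say that the family is *self-tuning near* $G_0$ if there are measures $W_n$ and a total variation neighborhood $U$ of $G_0$, among distributions on $[-B,B]$, such that

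$$n^{-1}\mathsf E\|\widehat\beta-\beta_0\|^2\to\min_{\eta\in K}R(\eta,G)$$

whenever $\beta_0$ has a limit $G\in U$.

**Theorem 1.** *Let $G_0$ dominate a positive multiple of Lebesgue measure on $[-B,B]$. Assume that $R(\cdot,G_0)$ has a unique minimizer $\eta_0$, that the family is regular on a neighborhood of $\eta_0$, and that the Hessian of $R(\cdot,G_0)$ at $\eta_0$ is positive definite. Then the family is self-tuning near $G_0$ if and only if, for every $\eta$ near $\eta_0$, the score $u_\eta$ is $C^1$ and, off the knots,*

$$u_\eta''+M_\eta'u_\eta'=A(\eta)u_\eta+c(\eta)\tag{12}$$

*for some matrix $A(\eta)$ and vector $c(\eta)$.*

*Proof.* As $G\to G_0$ in total variation, $R(\cdot,G)\to R(\cdot,G_0)$ uniformly on $K$ and in $C^2$ near $\eta_0$. So for $G$ near $G_0$ there is a unique minimizer $\eta(G)$, and its Hessian is positive definite.

*Necessity.* Shrink $U$ so that this holds throughout $U$. By (10), $\widehat\eta\to\eta(G)$ in probability for each $G\in U$. Write (9) for two limits $G,\tilde G\in U$, using the selected value for each as the competitor for the other. When the two inequalities are added, $c_n$ cancels. In the limit,

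$$m(\eta(\tilde G),\tilde G-G)-m(\eta(G),\tilde G-G)\ge0.\tag{13}$$

Let $\mathcal H$ be the space of signed measures on $[-B,B]$ with bounded density and total mass zero. At a given $\eta$, put $a(H)=\int\bar u\,dH$ and $b(H)=\int v\,dH$. By Lemma 2(b), both maps take $\mathcal H$ onto $\mathbb R^d$. If $\eta=\eta(G)$ has Hessian $S$, the implicit function theorem gives

$$\eta(G+sH)=\eta-sS^{-1}b(H)+o(s).$$

Because $b$ is onto at $\eta_0$, every $\eta$ near $\eta_0$ equals $\eta(G)$ for some interior point $G$ of $U$ that still dominates a multiple of Lebesgue measure. Fix such a pair. Taking $\tilde G=G+sH$ in (13) and letting $s\to0$ gives

$$a(H)^\top S^{-1}b(H)\le0\qquad\text{for all }H\in\mathcal H.$$

Suppose $b(H_0)=0$. Replacing $H$ by $H+sH_0$ for arbitrary real $s$ shows that $a(H_0)^\top S^{-1}b(H)=0$ for all $H$. Hence $a(H_0)=0$. It follows that $a=Qb$ for a matrix $Q$, which is invertible because $a$ is onto. Thus $v-Q^{-1}\bar u$ is constant on $[-B,B]$, and Lemma 2(a) gives (12).

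*Sufficiency.* First, (12) is incompatible with thresholding. If $u_\eta=0$ near the origin, then $c(\eta)=0$. Uniqueness for linear differential equations then gives $u_\eta\equiv0$, against (R2). So the family has exponential tails.

Put $z(\eta)=\int e^{M_\eta}$, and let $\mathsf E_\eta$ denote expectation under the density $e^{M_\eta}/z(\eta)$. Let $\Sigma$ be the covariance matrix of $u_\eta$ under this density, and let $\Gamma=\mathsf E_\eta[u_\eta'u_\eta'^\top]$. Both are positive definite by (R2). Integrating (12) by parts against $1$ and against $u_\eta^\top$ gives

$$c=-A\,\mathsf E_\eta u_\eta,\qquad A=-\Gamma\Sigma^{-1}.$$

In particular, $A$ is continuous in $\eta$ and has negative eigenvalues. With $\Lambda(\eta,G)=m(\eta,G)-\log z(\eta)$, Lemma 2(a) now reads

$$\nabla R(\eta,G)=2A(\eta)\nabla\Lambda(\eta,G).$$

So $R$ and $\Lambda$ have the same stationary points near $\eta_0$. At $(\eta_0,G_0)$ we get $S=2A\nabla^2\Lambda$. The symmetric matrix $S^{-1/2}\nabla^2\Lambda\,S^{-1/2}$ is therefore similar to $(2A)^{-1}$, and $\nabla^2\Lambda$ is negative definite.

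On a small closed ball $K_0$ around $\eta_0$, and for $G$ near $G_0$, the function $\Lambda(\cdot,G)$ is thus strictly concave with maximizer $\eta(G)$. Take $W_n=\sum_{\eta\in K_n\cap K_0}z(\eta)^{-n}\delta_\eta$. Then (9) gives $\widehat\eta\to\eta(G)$ in probability, and (10) completes the proof. ∎

*Remark 1.* By (11), the oracle fits the model $e^{M_\eta}$ by score matching (Hyvärinen, 2005), while a calibrated mode fits it by maximum likelihood. Equation (12) says that the two estimating equations agree. Inequality (13) is in the spirit of the monotonicity condition that Celentano (2021) obtains for convex penalties.

For the ridge family $pen_\eta(b)=-b^2/(2\eta)$, we have $M_\eta=-y^2/(2+2\eta)$ and $u_\eta\propto y^2$, so (12) holds. The calibrated hyperprior has weights proportional to $[\eta/(1+\eta)]^{n/2}$. For thresholding families the conclusion is negative, and no nondegeneracy assumption is needed.

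**Corollary 1.** *Let $G_0$ be any distribution on $[-B,B]$. Suppose that all minimizers of $R(\cdot,G_0)$ lie in an open set $V$ on which the family is regular, thresholds, and assigns distinct rules to distinct $\eta$. Then for every sequence $W_n$ there are distributions $G$, arbitrarily close to $G_0$ in total variation, such that*

$$\limsup_{n\to\infty}n^{-1}\mathsf E\|\widehat\beta-\beta_0\|^2>\min_{\eta\in K}R(\eta,G)$$

*whenever $\beta_0$ has limit $G$.*

*Proof.* The necessity argument used only one signal sequence for each $G$, and we saw that (12) fails under thresholding. Also, by (10), the risk cannot fall below the oracle risk in the limit. It therefore suffices to perturb $G_0$ slightly so that Theorem 1 applies.

Small perturbations keep all minimizers in a compact subset $V_0$ of $V$. First mix in a small uniform component. By Lemma 2(b) and compactness, there are $H_1,\dots,H_q\in\mathcal H$ such that the vectors $b(H_j)$ span $\mathbb R^d$ at every $\eta$ near $V_0$. The map $(\eta,s)\mapsto\nabla R(\eta,G_0+\sum_js_jH_j)$ is then a $C^1$ submersion. By Sard's theorem, for almost every small $s$ all stationary points near $V_0$ are nondegenerate. For such an $s$ there are finitely many global minimizers.

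It remains to break ties. Suppose that $r(\eta_1,\cdot)-r(\eta_2,\cdot)$ is constant on $[-B,B]$. By (11), $g=M'_{\eta_1}-M'_{\eta_2}$ makes $2g'+(M'_{\eta_1}+M'_{\eta_2})g$ constant as a distribution. Since $g=0$ near the origin, the constant is zero, and Gronwall's inequality gives $g=0$. Hence $\eta_1=\eta_2$.

So some $H\in\mathcal H$ gives distinct values $R(\eta,H)$ at the finitely many minimizers. Adding a small multiple of $H$ leaves a unique, nondegenerate minimizer. ∎

For example, take the LASSO and $G_0=(1-\alpha)\delta_0+\alpha\delta_B$ with $0<\alpha<1$. As $B\to\infty$, the risk $R(\lambda,G_0)$ converges locally uniformly to $(1-\alpha)\mathsf E(|\varepsilon|-\lambda)_+^2+\alpha(1+\lambda^2)$. This limit has a unique positive minimizer. The corollary applies for large $B$ whenever $K\subset(0,\infty)$ is an interval with that minimizer in its interior.

The corollary applies equally to the Spike-and-Slab LASSO wherever its hypotheses hold, however many of the three hyperparameters are mixed. It concerns a fixed, possibly small, fraction of nonzero means, and so it does not contradict results for $p_n=o(n)$.

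## 3 A Nonparametric Spike-and-Slab Penalty

Maximum likelihood and score matching have the same target whenever the model contains the true density. This suggests using so many penalties that their envelopes cover all normal mixtures. We specify the envelopes first and recover the penalties from them.

From now on $L=\log n$, $n$ exceeds an absolute constant, and all constants $C$ are absolute. Put

$$\rho=\frac1{nL},\qquad \chi(y)=\frac1{1+n^{-1}\cosh(y/L)}.\tag{14}$$

For a measure $G$ of total mass at most one, define

$$h_G=f_G+\rho,\qquad g_G=\log(h_G/\rho),\qquad M_G=\chi\,g_G+\log\chi,\qquad t_G(y)=y+M_G'(y).\tag{15}$$

On $|y|\le L$ we have $\chi\approx1$, and $e^{M_G}$ is nearly proportional to $f_G+\rho$. This is a spike of arbitrary shape on top of a flat slab. In the far tails the spike fades out and a Laplace slab remains.

We will use $\chi(y)\le2ne^{-|y|/L}$, which gives $\int\chi\le3L^2$. Direct differentiation also gives

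$$|\chi'|\le\frac{\chi(1-\chi)}L,\qquad|\chi''|\le\frac{2(1-\chi)}{L^2},\qquad|(\log\chi)''|\le\frac{1-\chi}{L^2}.$$

**Lemma 3.** *For every $G$ we have $0\le g_G\le2L$ and $|g_G'|\le2\sqrt L$. Moreover,*

$$|M_G'-\chi g_G'|\le3(1-\chi),\qquad|M_G'|\le3\sqrt L,\qquad0<1+M_G''\le5L.$$

*Proof.* The bound on $g_G$ is immediate. If $G=0$ then $g_G=0$. Otherwise, $1+f_G''/f_G$ is the posterior mean of $(y-\mu)^2$ under the prior $G$, and the posterior mean of $e^{(y-\mu)^2/2}$ is at most $1/f_G$. Jensen's inequality gives the first part of

$$\Big(\frac{f_G'}{f_G}\Big)^2\le1+\frac{f_G''}{f_G}\le2\log\frac1{f_G},\qquad\frac{f_G}{h_G}\log\frac1{f_G}\le\log\frac1\rho\le2L.\tag{16}$$

The second part follows by treating $f_G\ge\rho$ and $f_G<\rho$ separately. Since $g_G'=f_G'/h_G$ and $g_G''=f_G''/h_G-g_G'^2$, we obtain $g_G'^2\le4L$ and $-1\le g_G''\le4L$.

Next, $M_G'-\chi g_G'=\chi'g_G+\chi'/\chi$, which gives both bounds on $M_G'$. Finally,

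$$|M_G''-\chi g_G''|\le(1-\chi)\big(4L^{-1/2}+4L^{-1}+L^{-2}\big)\le(1-\chi)/2,$$

while $1-\chi\le1+\chi g_G''\le1+4L$. ∎

By Lemma 3, $\psi_G=M_G+y^2/2$ is smooth and strictly convex, and $t_G=\psi_G'$ maps $\mathbb R$ onto itself. Let $\psi_G^*$ be its convex conjugate, and define

$$pen_G(b)=\min_y\{M_G(y)+\tfrac12(y-b)^2\}=\tfrac12b^2-\psi_G^*(b).\tag{17}$$

This smooth penalty has envelope $M_G$ and gap $\gamma_G(y,b)=\psi_G(y)+\psi_G^*(b)-yb$. We have $(\psi_G^*)''\ge1/(5L)$ and $pen_G'(t_G(y))=M_G'(y)$. Therefore

$$\gamma_G(y,b)\ge\frac{[b-t_G(y)]^2}{10L},\qquad|pen_G'|\le3\sqrt L.\tag{18}$$

Also $pen_G\le M_G\le2L+\log\chi$, so that $Z_G=\int e^{pen_G}$ is finite.

Let $\mathcal G$ be the finite set of measures with total mass at most one and at most $15L^3$ atoms, whose locations lie in $n^{-6}\mathbb Z\cap[-7L^2,7L^2]$ and whose weights lie in $n^{-6}\mathbb Z$. It contains $\delta_0$, and $\log|\mathcal G|\le CL^4$. Fix $T\ge0$. Put $w_{\delta_0}=e^T$, and $w_G=1$ for all other $G$. Our prior is

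$$\beta_i\mid G\overset{iid}{\sim}\frac{e^{pen_G(\beta_i)}}{Z_G},\qquad\pi(G)\propto w_G\,Z_G^n\exp\Big\{-n\int\chi f_G\Big\},\quad G\in\mathcal G.\tag{19}$$

It is proper and exchangeable, it has a smooth positive density, and it involves nothing about $\beta_0$. The extra weight on $\delta_0$ is needed only for extremely sparse signals.

To see the effect of the hyperprior, put

$$\ell(G)=\sum_i\chi(y_i)g_G(y_i)-n\int\chi f_G.$$

This is a local log-likelihood in the sense of Loader (1996) and Hjort and Jones (1996). By (7), the posterior mode maximizes

$$\sum_{G\in\mathcal G}w_G\exp\Big\{\ell(G)-\sum_i\gamma_G(y_i,\beta_i)\Big\}.\tag{20}$$

## 4 Bounds for the Likelihood and the Shrinkage Rules

Fix $\beta_0\in\mathbb R^n$. Write $f$, $h$ and $t_n$ for $f_G$, $h_G$ and $t_G$ at $G=G_n$. We measure distance from the truth by

$$d^2(G)=\int\chi\big(\sqrt{h_G}-\sqrt h\big)^2.$$

The first step uses moment matching, as in Ghosal and van der Vaart (2001).

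**Lemma 4.** *For every $y$, $\max_{G\in\mathcal G}\ell(G)\ge\ell(G_n)-1$.*

*Proof.* Discard the mass of $G_n$ outside $[-7L^2,7L^2]$. On $|y|\le6L^2$ this changes $f$ by at most $\phi(L^2)$.

Split $[-7L^2,7L^2]$ into $\lceil14L^2\rceil$ intervals of length at most one, and put $k=\lceil L\rceil$. By Carathéodory's theorem, the mass in each interval can be replaced by $k+1$ atoms with the same moments of orders $0,\dots,k$. Since $\sup|\phi^{(j)}|\le\sqrt{j!}$, Taylor's formula shows that this changes $f$ by at most $1/\sqrt{(k+1)!}$.

Round all locations and weights toward zero. We obtain $G\in\mathcal G$ with $|f_G-f|\le n^{-5}$ on $|y|\le6L^2$. Elsewhere $\chi\le2n^{-5}$. Hence $\chi|f_G-f|\le n^{-5}$ everywhere and $\int\chi|f_G-f|\le13L^2n^{-5}$. As $|g_G-g_{G_n}|\le|f_G-f|/\rho$, it follows that $|\ell(G)-\ell(G_n)|\le1$. ∎

**Lemma 5.** *With probability at least $1-n^{-3}$,*

$$n\,d^2(G)\le\ell(G_n)-\ell(G)+CL^4\qquad\text{for all }G\in\mathcal G.$$

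*Proof.* The average of the densities of the $y_i$ is $f=h-\rho$. Using independence, $x^\chi\le1+\chi(x-1)$ and $1+x\le e^x$, we get

$$\log\mathsf E\,e^{[\ell(G)-\ell(G_n)]/2}\le n\int\chi\,(h-\rho)\Big(\sqrt{h_G/h}-1\Big)-\frac n2\int\chi\,(h_G-h)\le-\frac n2d^2(G)+n\rho\int\chi.$$

The last term is at most $3L$. Apply Markov's inequality and a union bound over $\mathcal G$. ∎

The next lemma passes from densities to rules. Its induction on derivatives is due to Jiang and Zhang (2009).

**Lemma 6.** *For every $G\in\mathcal G$, $\int(t_G-t_n)^2f\le CL^3d^2(G)+C/n$.*

*Proof.* Let $\Delta=f_G-f$, which we may assume is not identically zero, and let $\xi=\log(h_G/h)$. Then $t_G-t_n=\chi\xi'+\chi'\xi$. Because $|\xi|\le2L$, we have $h\xi^2\le4(1+L)^2(\sqrt{h_G}-\sqrt h)^2$. Hence $\int(\chi'\xi)^2f\le Cd^2(G)$.

For the other term, put $\omega=\chi/(h_G+h)$ and $I_j=\big(\int\omega\,(\Delta^{(j)})^2\big)^{1/2}>0$. The identity

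$$(h_G+h)\,\xi'=2\Delta'-(g_G'+g_{G_n}')\Delta$$

gives $\int(\chi\xi')^2f\le8I_1^2+32LI_0^2$. Also $I_0^2\le2d^2(G)$. It remains to bound $I_1$.

Since $|\omega'|\le3\sqrt L\,\omega$, integration by parts gives $I_j^2\le I_{j-1}(I_{j+1}+3\sqrt L\,I_j)$. Equivalently,

$$I_{j+1}/I_j\ge I_j/I_{j-1}-3\sqrt L.$$

Let $k=\lceil L\rceil$. If $I_1/I_0\le k(3\sqrt L+1)$, then $I_1^2\le CL^3d^2(G)$. Otherwise $I_j/I_{j-1}\ge k$ for all $j\le k$, so that $I_1\le k^{1-k}I_k$. By Plancherel's identity, $I_k^2\le2\rho^{-1}\int(\phi^{(k)})^2\le k!/\rho$. In this case $I_1^2\le k^{2-k}/\rho\le1/n$. ∎

Last, we compare $t_n$ with the oracle rule. Let $N(\beta_0)=\#\{i:|\beta_{0i}|>L\}$.

**Lemma 7.** $\mathsf E\|t_n(y)-\beta_0\|^2\le R^\star(\beta_0)+CN(\beta_0)+CL^2$.

*Proof.* By Lemma 3,

$$|t_n-t^\star|\le\chi\frac\rho h\frac{|f'|}f+(1-\chi)\Big(\frac{|f'|}f+3\Big).$$

By (16), the square of the first term has integral against $nf$ at most $4Ln\rho\int\chi\le12L^2$.

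For the second term, the Cauchy–Schwarz inequality gives $nf'(y)^2/f(y)\le\sum_i(y-\beta_{0i})^2\phi(y-\beta_{0i})$. Its square therefore has integral against $nf$ at most

$$C\sum_i\mathsf E\big[(1-\chi(y_i))(1+\varepsilon_i^2)\big].$$

Every summand is at most $2$. When $|\beta_{0i}|\le L$ it is at most $C/n$, because $1-\chi(y)\le n^{-1}\cosh(y/L)$. Now apply (5). ∎

## 5 Oracle Risk of the Global Mode

We can now locate the mode.

**Lemma 8.** *Under the prior (19), $|\widehat\beta_i-y_i|\le3\sqrt L$ for every $i$. There is a random $\widehat G\in\mathcal G$ with*

$$\|\widehat\beta-t_{\widehat G}(y)\|^2\le CL^5.\tag{21}$$

*With probability at least $1-2n^{-3}$,*

$$\|\widehat\beta-t_n(y)\|^2\le CL^7+CL^3T\,\mathrm I(\widehat G=\delta_0).\tag{22}$$

*Proof.* The derivative identity for mixed penalties (Ročková and George, 2016) puts the stationarity condition in the form

$$\widehat\beta_i-y_i=\sum_G\pi(G\mid\widehat\beta)\,pen_G'(\widehat\beta_i).$$

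With (18), this gives the first claim.

At $\beta=t_G(y)$ the gaps for $G$ vanish. So the maximum of (20) is at least $\max_Gw_Ge^{\ell(G)}$. Let $\widehat G$ index the largest term of (20) at $\widehat\beta$. Then

$$\log w_{\widehat G}+\ell(\widehat G)-\sum_i\gamma_{\widehat G}(y_i,\widehat\beta_i)\ge\max_G\{\log w_G+\ell(G)\}-\log|\mathcal G|.$$

The sum of the gaps is therefore at most $CL^4$, and (18) gives (21). By Lemma 4, we also have $\ell(G_n)-\ell(\widehat G)\le CL^4+\log w_{\widehat G}$. On the event of Lemma 5, Lemma 6 then yields

$$n\int(t_{\widehat G}-t_n)^2f\le CL^3\big(L^4+\log w_{\widehat G}\big).$$

For fixed $G$, the variable $X=\|t_G(y)-t_n(y)\|^2/(36L)$ is a sum of independent terms in $[0,1]$. Hence $\mathsf Ee^X\le e^{2\mathsf EX}$. By a union bound, with probability at least $1-n^{-3}$,

$$\|t_G(y)-t_n(y)\|^2\le2n\int(t_G-t_n)^2f+CL^5\qquad\text{for all }G\in\mathcal G.$$

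Combining the last two displays with (21) gives (22). ∎

**Theorem 2.** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$, $T\ge0$ and $\beta_0\in\mathbb R^n$, the global posterior mode under (19) satisfies*

$$\big(\mathsf E\|\widehat\beta-\beta_0\|^2\big)^{1/2}\le\big(R^\star(\beta_0)+CN(\beta_0)\big)^{1/2}+C\big(\log^7n+T\log^3n\big)^{1/2}.$$

*Proof.* We always have $\|\widehat\beta-t_n(y)\|^2\le36nL$. With (22), this gives $\mathsf E\|\widehat\beta-t_n(y)\|^2\le C(L^7+TL^3)$. Apply Minkowski's inequality and Lemma 7. ∎

*Remark 2.* A term of order $N(\beta_0)$ is necessary for every estimator. Let $\beta_{0j}$ range over $[2jD,(2j+1)D]$ for $j\le N$, and set the other coordinates to zero. As $D\to\infty$, the rule that returns the nearest true value shows that $R^\star\to0$ uniformly on this box. The minimax risk over the box tends to $N$.

Theorem 2 also permits a comparison with non-separable competitors. Greenshtein and Ritov (2009) show that, uniformly over a fixed cube $[-B,B]^n$, the smallest risk at $\beta_0$ among permutation equivariant estimators is $R^\star(\beta_0)-o(n)$. Since $R^\star\le n$, we obtain the following.

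**Corollary 2.** *Let $0\le T\le4\log^8n$.*

*(a) If $N(\beta_0)+\log^{11}n=o(R^\star(\beta_0))$, the risk of $\widehat\beta$ is at most $(1+o(1))R^\star(\beta_0)$.*

*(b) If $N(\beta_0)=o(n)$, it is at most $R^\star(\beta_0)+o(n)$.*

*(c) For fixed $B$, uniformly over $\beta_0\in[-B,B]^n$, it exceeds the risk of any permutation equivariant estimator by at most $o(n)$.*

Part (c) covers the mode of every exchangeable penalty, with ties broken equivariantly, even when that penalty is chosen with knowledge of $\beta_0$.

### 5.1 Adapting to Every Sparsity Level

When there are very few signals, the remainder in Theorem 2 exceeds the minimax risk. The extra weight on $\delta_0$ takes care of this range.

**Theorem 3.** *Take $T=4\log^8n$ in (19). For every sequence $1\le p_n=o(n)$,*

$$\sup_{\|\beta_0\|_0\le p_n}\mathsf E\|\widehat\beta-\beta_0\|^2\le(1+o(1))\,2p_n\log(n/p_n).$$

The right side is the asymptotic minimax risk (Donoho et al., 1992).

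*Proof.* Write $p=p_n$. Soft thresholding at $\lambda$ has risk at most $e^{-\lambda^2/2}$ at a zero mean and at most $1+\lambda^2$ at any mean. Taking $\lambda^2=2\log(n/p)$ and using $N(\beta_0)\le p$ gives

$$R^\star(\beta_0)+CN(\beta_0)\le2p\log(n/p)+Cp.\tag{23}$$

We next bound the risk of the rule $t_\circ=t_{\delta_0}$. Let $\tau^2=2\log(1/\rho)=(2+o(1))L$. By Lemma 3,

$$t_\circ(y)=y-\chi(y)\frac{y\phi(y)}{\phi(y)+\rho}+e(y),\qquad|e|\le3(1-\chi).$$

The fraction is at most $\tau$ in absolute value. This is clear for $|y|\le\tau$, and otherwise $|y|\phi(y)/\rho\le\tau\phi(\tau)/\rho\le\tau$. So the risk at any mean is at most $(\tau+4)^2$. At a zero mean it is at most

$$Cn^{-2}+C\int y^2\min(\phi,\rho)\le C\rho\tau^3.$$

Consequently,

$$\mathsf E\|t_\circ(y)-\beta_0\|^2\le p(\tau+4)^2+C\sqrt L=(2+o(1))\,pL.\tag{24}$$

Since $|\widehat\beta_i-y_i|\le3\sqrt L$, events of probability $O(n^{-3})$ contribute $o(1)$ to the risk. We distinguish three ranges of $p$. In the last two, $\log(n/p)=(1+o(1))L$.

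*Case 1: $p>L^{11}$.* Here $L^{11}=o(p\log(n/p))$. The claim follows from Theorem 2 and (23).

*Case 2: $L^7<p\le L^{11}$.* Put $X_1=\|t_\circ(y)-\beta_0\|^2$ and $X_2=\|t_n(y)-\beta_0\|^2$. Use (21) when $\widehat G=\delta_0$, and (22) otherwise. With probability at least $1-2n^{-3}$,

$$\|\widehat\beta-\beta_0\|\le\max(X_1,X_2)^{1/2}+CL^{7/2}.$$

By (24), (23) and Lemma 7, both $X_j$ have mean at most $(2+o(1))pL$. Each is a sum of independent terms bounded by $(|\varepsilon_i|+3\sqrt L)^2$. Splitting according to whether $|\varepsilon_i|\le3\sqrt L$ gives $\mathrm{Var}\,X_j\le36L\,\mathsf EX_j+1=o(p^2L^2)$. Hence $\mathsf E\max(X_1,X_2)\le(2+o(1))pL$. The claim follows because $L^7=o(pL)$.

*Case 3: $p\le L^7$.* We bound $\ell(G_n)-\ell(\delta_0)$. The nonzero coordinates contribute at most $2Lp$. The integral terms contribute at most $n\int(\phi-f)_+\le p$. The zero coordinates contribute at most

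$$\sum_{i:\beta_{0i}=0}\log\Big[1+\frac{(f-\phi)_+(y_i)}{\phi(y_i)}\Big],$$

whose exponential has mean at most $(1+p/n)^n\le e^p$. By Markov's inequality and Lemma 5, with probability at least $1-2n^{-3}$,

$$\max_{G\in\mathcal G}\ell(G)-\ell(\delta_0)\le2Lp+2p+3L+CL^4\le3L^8.$$

Divide (20) by $e^{T+\ell(\delta_0)}$. On this event the terms with $G\ne\delta_0$ sum to at most $|\mathcal G|e^{-L^8}\le1/n$, whatever $\beta$ is. The maximum of the whole sum is at least one. Therefore $\sum_i\gamma_{\delta_0}(y_i,\widehat\beta_i)\le2/n$, and (18) gives $\|\widehat\beta-t_\circ(y)\|^2\le20L/n$. The claim now follows from (24). ∎

## 6 Discussion

Whether a hyperprior can replace an oracle depends on the family being mixed. In a regular finite-dimensional family, the mode and the oracle solve different estimating equations unless (12) holds. For thresholding families it never does, and no hyperprior repairs the difference. Penalty mixing itself has no such limit. When the spike is nonparametric and the hyperprior is calibrated, one posterior mode competes with every separable penalty at every tuning, and it remains exactly minimax under unknown sparsity.

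The prior (19) has two practical limitations. Its mode does not set coordinates exactly to zero, a feature that it shares with the oracle rule $t^\star$. It also mixes over a superpolynomial number of components, and we have not given an efficient algorithm for its global mode. The powers of $\log n$ have not been optimized. It remains open to classify all solutions of (12), and to find the calibration that plays the role of (19) in regression with a non-orthogonal design.
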